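\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Computational Price of Drift in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the dynamic regret that efficient policies can achieve in $d$-dimensional drifting linear bandits. The decision sets change obliviously over $T$ rounds and are accessed through a linear optimization oracle. The answer depends on how drift is measured. If the parameter has Euclidean variation $B_T$, efficiency is free: we give a polynomial-time algorithm with the minimax regret $\Ot(d\sqrt T+d^{2/3}B_T^{1/3}T^{2/3})$, for arbitrary decision sets and without knowledge of $B_T$. If instead the mean rewards have variation $V_T$, and the features are normalized as in John's theorem, efficiency has a price. The drift term of the minimax regret is $d^{2/3}V_T^{1/3}T^{2/3}$ for unrestricted policies, but $d^{5/6}V_T^{1/3}T^{2/3}$ for policies that make polynomially many oracle calls. The lower bound needs no complexity assumption, and the same algorithm attains it. The gap is caused by the drift, since it vanishes for stationary rewards. The upper bounds rest on a new estimator that runs a separate regression for each spectral band of the current design.
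\end{abstract}

\section{Introduction}

A decision-maker (DM) in a drifting linear bandit repeatedly picks an action from the current decision set. She then sees a noisy reward whose mean is linear in the action. The model was introduced by \citet{CSZ}, and its applications combine three difficulties.
\begin{itemize}
\item \emph{Unknown drift:} the reward parameter moves, by a total amount that is not known in advance.
\item \emph{Changing decision sets:} each round may offer different actions.
\item \emph{Size:} the DM can maximize a linear function over the actions, but cannot list them.
\end{itemize}

\begin{example}[\textbf{Routing}]
Each request specifies an origin and a destination in an acyclic network. The actions are the paths between them, only the total travel time is reported, and the mean delays change over the day. One shortest path computation is cheap, although there are exponentially many paths.
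\end{example}

\citet{CSZ} proved that the dynamic regret is $\Omega(d^{2/3}B_T^{1/3}T^{2/3})$ when the parameter has Euclidean variation $B_T$. They matched this bound when $B_T$ is known and all actions lie along $d$ orthogonal directions. For general decision sets, the best bound we know of is $\Ot(d^{5/6}B_T^{1/3}T^{2/3})$ \citep{HYZZ}. It requires $B_T$ as an input, and it solves an optimal design problem over all actions in every round.

We ask what can be achieved when all three difficulties are present. Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time algorithm with dynamic regret $\Ot(d\sqrt T+d^{2/3}B_T^{1/3}T^{2/3})$ (Theorem~\ref{thm:main}). It does not know $B_T$, assumes no structure on the decision sets, and solves $\Ot(d)$ linear optimization problems per round. The bound is optimal in $d$, $B_T$ and $T$, even among policies with unlimited computation.
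\item We show that drift can separate efficient from unrestricted learning. Suppose that the budget $V_T$ bounds the variation of the mean rewards, as in \citet{BGZ14}. A parameter $\kappa\in[1,\sqrt d]$ measures how far this variation can be from the Euclidean one. Polynomially many oracle calls then cost a factor $\kappa^{1/3}$ in the drift term, and this factor is tight (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}). At $\kappa=\sqrt d$, the exponent of $d$ rises from $2/3$ to $5/6$.
\item We construct an estimator that amplifies Euclidean drift only by logarithmic factors (Theorem~\ref{thm:est}). Its guarantee covers all actions, including those that the oracle has never returned.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the model. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:est} presents the estimator, Section~\ref{sec:lb} builds a policy for periods of little drift, and Section~\ref{sec:meta} handles arbitrary unknown drift. Section~\ref{sec:norms} derives the minimax rates for reward variation, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

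\section{Related Works}\label{sec:related}

\subsection{Linear Bandits with an Optimization Oracle}
For stationary rewards the minimax regret is $\widetilde\Theta(d\sqrt T)$ \citep{DHK,APS}, but maximizing an upper confidence bound (UCB) is NP-hard in general. Thompson sampling \citep{AG} and barycentric spanners \citep{DHK,ZFLM} need only linear optimization and give $\Ot(d^{3/2}\sqrt T)$. \citet{Gop} recently obtained the minimax rate for stationary rewards with one oracle call per round. For a fixed decision set, efficient algorithms exist even under adversarial rewards \citep{HK,Wei}.

\subsection{Bandits in Drifting Environments}
Variation budgets originate in \citet{BGZ14,BGZ15}. \citet{ZZ} showed that the least squares bias bound in early analyses of drifting linear bandits fails for general actions. Table~\ref{tab} lists the guarantees known since. \citet{WZZ} and \citet{HYZZ} do not rely on oblivious decision sets, whereas we keep the oblivious model of \citet{CSZ}. Adaptation to an unknown number of switches of an oblivious multi-armed adversary is studied by \citet{Zha}.

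\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
&Decision sets&$B_T$&Computation&Dynamic regret\\\hline
\citet{CSZ}&orthogonal&unknown&UCB&$d^{2/3}B_T^{1/3}T^{2/3}+d^{1/2}T^{3/4}$\\\hline
\citet{WL}&fixed&unknown&UCB&$d\,B_T^{1/3}T^{2/3}$\\\hline
\citet{WZZ}&general&known&UCB&$d^{3/4}B_T^{1/4}T^{3/4}$\\\hline
\citet{HYZZ}&general&known&optimal design&$d^{5/6}B_T^{1/3}T^{2/3}$\\\hline
Theorem~\ref{thm:main}&general&unknown&linear oracle&$d^{2/3}B_T^{1/3}T^{2/3}$\\\hline
\end{tabular}
\caption{Bounds for Euclidean variation, without logarithms and the additive term $d\sqrt T$.}\label{tab}
\end{table}

\subsection{Ideas Taken from Earlier Work}
We use layers to obtain independence, as in \citet{Auer} and \citet{CLRS}. Shrinking actions according to their estimated gaps, in a way that a linear oracle can handle, follows \citet{ZFLM} and \citet{HYF}. Designs based on Gaussian width appear in \citet{KJKJ} and \citet{WKJ}, and the determinant-doubling argument comes from \citet{AK}. The random multi-scale schedule of Section~\ref{sec:meta} is due to \citet{AGO}, \citet{CLLW} and \citet{WL}. Hiding a distant point outside a ball is a classical device in oracle lower bounds \citep{BGKKLS}. The main new ingredients are the spectral band estimator and a drifting instance whose hidden actions all keep nearly constant rewards.

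\section{Problem Formulation}\label{sec:model}

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$, and let $A^+$ be the pseudo-inverse of $A$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The notation $\Ot$ and $\widetilde\Theta$ hides powers of $\ln(dT)$, and the noise level is treated as a constant. We assume $T\ge4$. Running times count real arithmetic operations and random draws, with $O(d^3)$ charged for a symmetric eigendecomposition.

\subsection{Learning Protocol}
Before round 1, an adversary fixes nonempty compact sets $D_t\subset\mathbb R^d$ and parameters $\theta_t$ for $t\in[T]$. They satisfy
\[
\|x\|_2\le1,\qquad|\ip x{\theta_t}|\le1\quad(x\in D_t),\qquad\|\theta_t\|_2\le\sqrt d.
\]
It also fixes measurable \emph{oracles} $\Or_t$ with $\Or_t(g)\in\arg\max_{x\in D_t}\ip xg$. In round $t$, the DM learns about $D_t$ only by calling $\Or_t$. She plays $X_t\in D_t$ and observes $Y_t=\ip{X_t}{\theta_t}+\eta_t$. The $\eta_t$ are i.i.d., centered and $R$-sub-Gaussian, and $d,T,R$ are known. The dynamic regret of a policy is
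\[
\R_T=\E\sum_{t=1}^T\max_{x\in D_t}\ip{x-X_t}{\theta_t}.
\]

We consider two measures of drift. The first is the \emph{Euclidean variation} $B_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2$. The second is the \emph{reward variation}. Call a compact subset $\X$ of the unit ball a \emph{universe} if it contains every $D_t$, and put $\|\theta\|_\X=\max_{x\in\X}|\ip x\theta|$. For $1\le\kappa\le\sqrt d$, let $\mathcal E(\kappa,V_T)$ be the class of instances that have a universe with
\begin{equation}\label{eq:class}
\sum_{t<T}\|\theta_{t+1}-\theta_t\|_\X\le V_T,\qquad\max_t\|\theta_t\|_\X\le1,\qquad\|\theta\|_2\le\kappa\|\theta\|_\X\ \text{ for all }\theta\in\mathbb R^d.
\end{equation}
Like the decision sets, the universe is part of the instance and is not disclosed.

\begin{remark}[\textbf{The Range of $\kappa$}]
The case $\kappa=1$ is the model of \citet{CSZ} with unit norm bounds. The case $\kappa=\sqrt d$ covers every geometry. Indeed, by John's theorem, any compact set that spans $\mathbb R^d$ can be mapped linearly into the unit ball so that the last condition in \eqref{eq:class} holds with $\kappa=\sqrt d$. This change of features affects neither the rewards nor their variation. We assume that the features are supplied in such coordinates.
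\end{remark}

\begin{remark}[\textbf{Bounded Rewards}]\label{rem:bounded}
In all upper bounds we may assume $|\eta_t|\le\bar Y-1$, where $\bar Y=1+R\sqrt{2\ln(2T^2)}$. To see this, enlarge $\{|\eta_t|>\bar Y-1\}$ to an event $F_t$ of probability exactly $T^{-2}$, independently across rounds. On $F_t$, replace $\eta_t$ by $\E[\eta_t\mid F_t]$. Jensen's inequality gives $e^{s\E[\eta_t\mid F_t]}\le T^2e^{s^2R^2/2}$ for all $s$, so this value is at most $\bar Y-1$ in magnitude. The new noise is i.i.d.\ and centered. The run changes with probability at most $1/T$, so $\R_T$ changes by at most $2$.
\end{remark}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let the noise be standard normal, and let $1\le\kappa\le\sqrt d$, $V_T>0$ and $d\ge10^4\ln(M+T)$. For every randomized policy that makes at most $M$ oracle calls in total, some instance in $\mathcal E(\kappa,V_T)$ has
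\[
\R_T\ge\frac1{256}\min\left\{T,\ \frac{\kappa^{1/3}d^{2/3}V_T^{1/3}T^{2/3}}{\sqrt{\ln(M+T)}}\right\}.
\]
This holds even if the policy knows $\kappa$ and $V_T$, has unlimited computation, and may call the oracles of past and future rounds.
\end{theorem}

\begin{proof}[Proof Sketch]
See Appendix~\ref{app:lower} for the full proof. Time is divided into phases. Each phase offers a small ball on a random half of the coordinates, together with one long action that is much better than the ball. The oracle returns this action only for queries correlated with it, and the phase ends before the rewards reveal such a query.

The difficulty is to renew the hidden action cheaply. Drawing a fresh instance in each phase would destroy the reward of the previous hidden action, and the budget would have to pay for that. We therefore let all hidden actions share a secret sign vector $w$. The parameter carries $w$ exactly on the coordinates that are currently unavailable. Every hidden action then has almost the same reward in every phase, while the observed rewards do not depend on $w$.
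\end{proof}

\section{Spectral Band Estimator}\label{sec:est}

We first define the error measure. Fix a decision set $D$ with oracle $\Or$, a reference vector $v$ and a scale $\epsilon>0$. Let $\hat x=\Or(v)$, and let $\Gamma_v(x)=\ip{\hat x-x}v\ge0$ be the gap of $x$ under $v$. Define
\[
\omega(x)=\frac{\epsilon}{\epsilon+\Gamma_v(x)},\qquad z(x)=\omega(x)(x-\hat x),\qquad N_{v,\epsilon}(g)=\max_{x\in D}|\ip{z(x)}g|.
\]
The seminorm $N_{v,\epsilon}$ discounts errors on actions that already look poor. It satisfies $N_{v,\epsilon}(g)\le2\|g\|_2$.

\begin{lemma}\label{lem:local}
(a) Given $g$ and $\tau\ge0$, two oracle calls either certify $N_{v,\epsilon}(g)\le\tau$ or return $x\in D$ with $|\ip{z(x)}g|>\tau$.

(b) If $N_{v,\epsilon}(u-v)\le\alpha\epsilon$ with $\alpha\le1/2$, then $N_{u,\epsilon/2}\le4N_{v,\epsilon}$, and for all $x\in D$,
\[
(1-\alpha)\Gamma_v(x)-\alpha\epsilon\le\Gamma_u(x)\le(1+\alpha)\Gamma_v(x)+2\alpha\epsilon.
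\]
\end{lemma}

The proof is in Appendix~\ref{app:local}. The estimator must overcome two obstacles.

The first is drift. Least squares weights each direction by the information collected on it. A small drift in a heavily weighted direction can then cause a large error in a lightly weighted one. We split the current design into bands of comparable eigenvalues, and keep one regression per band across rounds. Within a band, each observation is converted to an unbiased estimate of an \emph{orthogonal projection} of $\theta_t$. All weights are then equal, and the drift is not amplified.

The second is that an optimal design cannot be found with few oracle calls. However, the design only has to control the estimation noise. We simulate this noise by Gaussian probes, and we enlarge the design whenever a probe finds an action that is not covered. Set
\[
m=\lceil2d\log_2(6T)\rceil,\quad J=\lceil\log_2(8mT)\rceil,\quad\rho_j=2^{j-1}/T,\quad n_0=\lceil4\ln((m+1)T^2)\rceil.
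\]

\begin{algo}[\textbf{Spectral band estimator}]\label{alg:est}
The state is $(A_j,b_j)_{j\in[J]}$, initially $A_j=mI$ and $b_j=0$.

\smallskip\noindent\textsc{Predict}$(D,v,\epsilon)$ starts from an empty list of actions and does not alter the state.
\begin{enumerate}
\item For the current list $x_1,\dots,x_p$, let $z_i=z(x_i)$, $S=\sum_iz_iz_i^\top$ and $G=S+I/T$. Let $\Pi_j$ be the spectral projector of $S$ for the eigenvalues in $[\rho_j,2\rho_j)$, and $\Pi_0$ the one for $[0,1/T)$. Put
\[
C=\Pi_0+\sum_{j\in[J]}\rho_j^{-1}\Pi_jA_j^{-1}\Pi_j.
\]
\item Draw $n_0$ fresh probes $g\sim\mathcal N(0,C)$, and test $N_{v,\epsilon}(g)\le\|g\|_G$ for each by Lemma~\ref{lem:local}(a). At the first failure, append the returned action to the list and go to step 1.
\item Return $\hat\theta=\sum_{j\in[J]}\Pi_jA_j^{-1}b_j$.
\end{enumerate}
\textsc{Sample} uses the final list of the preceding \textsc{Predict}, padded to length $m$ with copies of $\hat x$.
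\begin{enumerate}
\item Draw $i\in[m]$ and $\sigma\in\{\pm1\}$ uniformly. If $\sigma=1$, play $x_i$ with probability $\omega(x_i)$. In all other cases play $\hat x$. Observe the reward $Y$.
\item For each $j\in[J]$, let $h_j=m\Pi_jS^+z_i$ and $y_j=2\sigma Yh_j$. Add $\Pi_j$ to $A_j$ and $y_j$ to $b_j$.
\end{enumerate}
\end{algo}

For a set $\mathcal I\subseteq[T]$ of rounds, define its dispersion by
\begin{equation}\label{eq:Q}
Q(\mathcal I)=\min_{\|\phi\|_2\le\sqrt d}\ \sum_{t\in\mathcal I}\|\theta_t-\phi\|_2^2.
\end{equation}

\begin{theorem}\label{thm:est}
The list never has more than $m$ entries, so \textsc{Predict} uses $\Ot(d)$ oracle calls and $\Ot(d^4)$ operations. Fix $\mathcal I$, $\epsilon$ and deterministic vectors $(v_t)_{t\in\mathcal I}$. In each round $t\in\mathcal I$, run \textsc{Predict}$(D_t,v_t,\epsilon)$ to get $\hat\theta_t$, and then run \textsc{Sample}. With $N_t$ denoting $N_{v_t,\epsilon}$ on $D_t$,
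\[
\E\sum_{t\in\mathcal I}N_t(\hat\theta_t-\theta_t)^2=\Ot\big(d^2+Q(\mathcal I)\big).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
See Appendix~\ref{app:est} for the full proof. The mean of each band's regression is an online ridge regression on projectors. Its total squared Euclidean error is at most $2(md+Q(\mathcal I))$. The lists do not depend on the rewards, so the noise is a sum of independent vectors. Its mean squared seminorm is at most $\Ot(m)$ times that of a probe. The tests bound the latter by $O(\tr(GC))$, and these traces sum to $\Ot(d)$.
\end{proof}

\section{Layered Band (\texttt{LB}) Algorithm: An Optimal Strategy for Calm Periods}\label{sec:lb}

Call a set of rounds \emph{calm} if $Q(\mathcal I)\le d^2$. Over $n$ rounds this allows deviations of size $d/\sqrt n$, which is the optimal per-round regret of the stationary problem.

\subsection{Design Intuition and Design Details}
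Theorem~\ref{thm:est} requires references that do not depend on the estimator's own observations. We therefore stack several estimators, each taking its reference from those before it. Later layers work at finer scales and are played more often. Since the theorem controls the error only on average, a layer can be far off in a given round. We reject any estimate that would move the reference by too much, which limits the damage to the scale of that layer.

For a horizon $n\le T$, set
\[
L=1\vee\lceil\log_2(\sqrt n/d)\rceil,\qquad\alpha=\frac1{2L},\qquad\epsilon_\ell=12L\,2^{-\ell},\qquad q_\ell=\frac{2^{\ell-1}}{2^L-1}.
\]

\begin{algo}[$\texttt{LB}(n)$]
Keep $L$ independent copies of Algorithm~\ref{alg:est}, called layers. In round $t$, set $v_1=0$ and do the following.
\begin{enumerate}
\item For $\ell=1,\dots,L$, let $\hat\theta^\ell$ be the output of \textsc{Predict}$(D_t,v_\ell,\epsilon_\ell)$ in layer $\ell$. Set $v_{\ell+1}=\hat\theta^\ell$ if $N_{v_\ell,\epsilon_\ell}(\hat\theta^\ell-v_\ell)\le\alpha\epsilon_\ell$, and $v_{\ell+1}=v_\ell$ otherwise.
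\item Draw $\ell_t$ from $(q_\ell)_{\ell\in[L]}$ independently, and run \textsc{Sample} in layer $\ell_t$ only.
\end{enumerate}
\end{algo}

\subsection{Dynamic Regret Analysis}
\begin{theorem}\label{thm:base}
There is $\beta=\Ot(d)$, depending only on $d,T,R$, with the following property. If $\texttt{LB}(n)$ is run on a fixed calm set of at most $n$ rounds, its expected dynamic regret on those rounds is at most $\beta\sqrt n$.
\end{theorem}

\begin{proof}[Proof Sketch]
See Appendix~\ref{app:base} for the full proof. If $f$ is the first inaccurate layer, then playing layer $\ell$ costs $O(\epsilon_{\ell\wedge f})$. The product $\bar\epsilon=q_\ell\epsilon_\ell=\widetilde\Theta(d/\sqrt n)$ is the same in all layers. Markov's inequality and Theorem~\ref{thm:est} bound the regret by $\Ot(n\bar\epsilon+d^2/\bar\epsilon)$.
\end{proof}

\section{Challenger Algorithm: Adapting to Unknown Drift}\label{sec:meta}

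\subsection{Design Intuition and Design Details}
With changing decision sets, the optimal reward varies even when $\theta_t$ does not. Rewards from different periods therefore cannot be compared, as they are in the tests of \citet{WL}. We keep their schedule of short-lived copies of the base policy. Each copy is compared with an incumbent over the \emph{same} period, by assigning rounds to them at random.

Let $\mathsf A(n)$ be a base policy for horizon $n$, with regret coefficient $\beta$. By increasing $\beta$ we may assume $\beta\ge\bar Y\sqrt{2\ln(64T^2)}$. Put $K=2+\log_2T$ and $a=17K\beta$.

\begin{algo}[\textbf{Challenger algorithm}]\label{alg:meta}
Time is divided into epochs. An epoch runs blocks of nominal lengths $H=1,2,4,\dots$ until a challenger wins. A block of length $H$ starts a fresh copy of $\mathsf A(H)$, the \emph{incumbent}. Its \emph{windows} of scale $i\in\{0,\dots,\log_2H\}$ are its $H/2^i$ consecutive subintervals of length $2^i$. In round $t$:
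\begin{enumerate}
\item For each window $W$ that starts at $t$, launch a fresh copy of $\mathsf A(|W|)$ with probability $\sqrt{|W|/H}$. This is the \emph{challenger} of $W$.
\item Draw a channel $c_t$ uniformly from $\{\star,0,\dots,\log_2H\}$. If $c_t=\star$, the incumbent plays the round. If $c_t=i$ and a challenger of scale $i$ is live, it plays the round. Otherwise a clone of the incumbent plays with fresh randomness and is then discarded. A copy sees only the rounds that it plays.
\item The score of a live challenger with window $W$ of scale $i$ is
\[
Z_W(t)=\sum_{s\in W,\,s\le t}\big(\one[c_s=i]-\one[c_s=\star]\big)Y_s.
\]
It is dismissed if $Z_W(t)\le-a\sqrt{|W|}$. Otherwise it stays live until $W$ ends. It \emph{wins} if its final score is at least $a\sqrt{|W|}$, and a new epoch then starts in the next round.
\end{enumerate}
\end{algo}

\subsection{Dynamic Regret Analysis}
\begin{proposition}\label{prop:meta}
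Fix a partition of $[T]$ into $k$ intervals, called pieces. Suppose that, for every $n\le T$, the policy $\mathsf A(n)$ has expected regret at most $\beta\sqrt n$ on every fixed set of at most $n$ rounds inside one piece. Then Algorithm~\ref{alg:meta}, which does not know the partition, has $\R_T=O(K^3\beta\sqrt{kT})$.
\end{proposition}

\begin{proof}[Proof Sketch]
See Appendix~\ref{app:meta} for the full proof. Dismissals keep the extra cost of each scale below $2a\sqrt H$. If the incumbent does badly on a window inside a piece, the epoch ends there with probability of order $\sqrt{|W|/H}$. This limits the incumbent's regret. Finally, a block is unlikely to be ended before it leaves its first piece.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:meta} with $\mathsf A=\texttt{LB}$ takes only $d,T,R$ as input. It uses $\Ot(d)$ oracle calls and $\Ot(d^4)$ operations per round. On every instance,
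\[
\R_T=\Ot\left(\min\left\{d\sqrt T+d^{2/3}B_T^{1/3}T^{2/3},\ d\sqrt{(S_T+1)T}\right\}\right),
\]
where $S_T$ is the number of rounds $t<T$ with $\theta_{t+1}\ne\theta_t$.
\end{theorem}

\begin{proof}
Only one copy of \texttt{LB} acts in each round, which gives the computational claims. Subsets of calm sets are calm. By Theorem~\ref{thm:base} and Proposition~\ref{prop:meta}, we have $\R_T=\Ot(d\sqrt{kT})$ whenever $[T]$ can be split into $k$ calm intervals. Cutting at the changes gives $k=S_T+1$.

Alternatively, split $[T]$ from left to right into maximal calm intervals, of lengths $n_1,\dots,n_k$. For $p<k$, let $\Delta_p$ be the variation of $\theta_t$ over the $p$th interval extended by one round. The extended interval is not calm. Taking $\phi$ in \eqref{eq:Q} to be its first parameter shows that $(n_p+1)\Delta_p^2>d^2$. Since $\sum_p\Delta_p\le B_T$, H\"older's inequality gives
\[
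k-1\le\sum_{p<k}(\Delta_p/d)^{2/3}(n_p+1)^{1/3}\le(B_T/d)^{2/3}(2T)^{1/3}.
\]
Substituting this into $\Ot(d\sqrt{kT})$ gives the first bound.
\end{proof}

\section{Minimax Rates for Reward Variation}\label{sec:norms}

On $\mathcal E(\kappa,V_T)$ we have $B_T\le\kappa V_T$, so Theorem~\ref{thm:main} matches Theorem~\ref{thm:lower}. It remains to show that the factor $\kappa^{1/3}$ is due to the limit on oracle calls. For this we use a known base policy, the algorithm of \citet{BCK} for linear bandits with expert advice.

\begin{proposition}\label{prop:exp}
There is a policy, making $\exp(\Ot(d))$ oracle calls per round, with $\R_T=\Ot(d\sqrt T+d^{2/3}V_T^{1/3}T^{2/3})$ on $\mathcal E(\kappa,V_T)$ for all $\kappa$ and $V_T$.
\end{proposition}

The proof is in Appendix~\ref{app:exp}.

\begin{corollary}\label{cor:rates}
Let the noise be standard normal, $T\ge d^2$, $1\le\kappa\le\sqrt d$ and $0<V_T\le T/(\kappa d^2)$. The minimax dynamic regret over $\mathcal E(\kappa,V_T)$ is
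\begin{align*}
&\widetilde\Theta\big(d\sqrt T+d^{2/3}V_T^{1/3}T^{2/3}\big)&&\text{with unlimited oracle calls},\\
&\widetilde\Theta\big(d\sqrt T+\kappa^{1/3}d^{2/3}V_T^{1/3}T^{2/3}\big)&&\text{with at most $(dT)^c$ oracle calls},
\end{align*}
for every sufficiently large constant $c$. The algorithm of Theorem~\ref{thm:main} attains the second rate without knowing $\kappa$ or $V_T$.
\end{corollary}

\begin{proof}
The upper bounds are Proposition~\ref{prop:exp} and Theorem~\ref{thm:main}. For the lower bounds, first take $D_t=\X$ to be the unit ball. For $T\ge d^2$, every policy has regret $\Omega(d\sqrt T)$ for some constant parameter in the unit ball \citep[Theorem 24.2]{LS}. For $dT^{-1/2}\le V_T\le8T/d^2$, every policy has regret $\Omega(d^{2/3}V_T^{1/3}T^{2/3})$ for some path in the unit ball with Euclidean variation at most $V_T$ \citep[Theorem 1]{CSZ}. For smaller $V_T$ the term $d\sqrt T$ dominates. This proves the first line. The second line follows from Theorem~\ref{thm:lower} if $d\ge10^4\ln((dT)^c+T)$. Otherwise $\kappa$ is at most logarithmic in $dT$, and the two lines agree.
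\end{proof}

\begin{remark}[\textbf{Size of the Gap}]
Take $\kappa=\sqrt d$ and $dT^{-1/2}\le V_T\le Td^{-5/2}$, with $T$ polynomial in $d$. By Theorem~\ref{thm:lower}, attaining the unrestricted rate up to logarithms requires $\exp(d^{1/3}/\operatorname{polylog}d)$ oracle calls. Without drift, $\Ot(d)$ calls per round suffice.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under Euclidean variation, the minimax dynamic regret is attainable in polynomial time, for arbitrary oblivious decision sets and an unknown budget. Under reward variation, efficient policies lose a factor $\kappa^{1/3}$ in the drift term, and no more. One algorithm is optimal in both cases.

The results have some limits. We have not optimized the logarithmic factors or tested the algorithm numerically. The lower bound concerns oracle access and an undisclosed universe, so the efficient rate for a particular public norm, such as $\ell_\infty$, remains open. So does the rate for badly scaled features with $\kappa>\sqrt d$.

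\appendix
\section*{Appendix: Proofs}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set
\[
\lambda=5\sqrt{\ln(M+T)},\quad r=\frac\lambda{\sqrt d},\quad\epsilon=\frac12\wedge\frac1\lambda\Big(\frac{\kappa d^2V_T}{32T}\Big)^{1/3},\quad\nu=\epsilon r^2,\quad H=\Big\lceil\frac{\lambda^2}{8\nu^2}\Big\rceil.
\]
Then $r\le1/20$, $H\ge d^2/(8\epsilon^2\lambda^2)$ and $H\nu^2\le\lambda^2/4$. Split $[T]$ into $k=\lceil T/H\rceil$ phases of length $H$, the last possibly shorter.

\paragraph{A random instance.}
Draw $w,\xi_1,\dots,\xi_k\in\{\pm1\}^d$ and $\chi_1,\dots,\chi_k\in\{0,1\}^d$ uniformly and independently. With products of vectors taken coordinatewise, let
\[
u_s=\frac{\chi_s(\xi_s+w)}{2\sqrt d},\qquad\vartheta_s=\frac\epsilon{\sqrt d}\big(\chi_s\xi_s+2(1-\chi_s)w\big).
\]
Note that $\|u_s\|_2\le1$ and $\|\vartheta_s\|_2\le2\epsilon\le1$. In phase $s$, the parameter is $\vartheta_s$ and the decision set is
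\[
\{x:\ x=\chi_sx,\ \|x\|_2\le r\}\cup\{u_s\}.
\]
Let $o_s(g)=r\chi_sg/\|\chi_sg\|_2$, with $o_s(g)=0$ if $\chi_sg=0$. The oracle returns $o_s(g)$ if it is a maximizer, and $u_s$ otherwise. The universe $\X$ consists of $u_1,\dots,u_k$ and the centered ball of radius $r\vee\kappa^{-1}$. It satisfies the last two conditions in \eqref{eq:class}.

\paragraph{The variation budget.}
For any $s,s'$, the product $\ip{u_{s'}}{\vartheta_s}$ is a sum of $d$ independent terms, each bounded by $2\epsilon/d$ in magnitude. If $s'=s$, each term has mean $\frac\epsilon{2d}\E[\chi_{s,i}]=\frac\epsilon{4d}$. If $s'\ne s$, each has mean $\frac\epsilon{2d}\E[2\chi_{s',i}(1-\chi_{s,i})]=\frac\epsilon{4d}$ as well. By Hoeffding's inequality, the event
\[
\mathcal G=\big\{|\ip{u_{s'}}{\vartheta_s}-\epsilon/4|\le2\epsilon r\text{ for all }s,s'\in[k]\big\}
\]
fails with probability at most $2T^2e^{-\lambda^2/2}\le1/4$. On $\mathcal G$ we have
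\[
\|\vartheta_{s+1}-\vartheta_s\|_\X\le4\epsilon(r\vee\kappa^{-1})\le4\epsilon\lambda/\kappa,
\]
because $\kappa\le\sqrt d$ and $\lambda\ge1$. There are at most $T/H$ changes, so the reward variation is at most $32T\epsilon^3\lambda^3/(\kappa d^2)\le V_T$. Hence on $\mathcal G$ the instance belongs to $\mathcal E(\kappa,V_T)$.

\paragraph{A simulated run.}
Run the policy with the following simulated feedback. A query $g$ to an oracle of phase $s$ is always answered by $o_s(g)$. A vector $X_t$ played in phase $s$ receives the reward $\mu_t+\eta_t$, where $\mu_t$ is $\epsilon d^{-1/2}\ip{X_t}{\chi_s\xi_s}$ clipped to $[-\nu,\nu]$. Let $\Pr$ be the joint law of the instance and this run. The policy submits at most $M+T$ vectors as queries or actions. Say that $g$ \emph{hits} phase $s$ if
\[
|\ip g{\chi_s\xi_s}|\vee|\ip g{\chi_sw}|>\lambda\|\chi_sg\|_2,
\]
and let $F_s$ be the event that some submitted vector hits phase $s$.

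Let $\Pr_s$ be the law obtained by setting $\mu_t=0$ during phase $s$. Under $\Pr_s$, the submitted vectors and $\chi_s$ are jointly independent of $(\xi_s,w)$. Hoeffding's inequality gives $\Pr_s(F_s)\le4(M+T)e^{-\lambda^2/2}$. The density of $\Pr$ with respect to $\Pr_s$ is the product of $\exp(\mu_tY_t-\mu_t^2/2)$ over phase $s$, with $\mu_t$ the clipped value above. Each $\mu_t$ is determined before $Y_t$ is drawn, and $|\mu_t|\le\nu$. So this density has second moment at most $e^{H\nu^2}\le e^{\lambda^2/4}$ under $\Pr_s$. By the Cauchy--Schwarz inequality,
\[
\Pr\Big(\bigcup_sF_s\Big)\le2T\sqrt{M+T}\,e^{-\lambda^2/8}\le2(M+T)^{-3/2}\le\frac14.
\]

\paragraph{The real run.}
Use the same instance, noise and internal randomness in the real and simulated runs. Suppose that $\mathcal G$ holds and no $F_s$ occurs. This has probability at least $1/2$. We show by induction over the submitted vectors that the runs coincide.

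If $g$ does not hit phase $s$, then $\ip g{u_s}\le r\|\chi_sg\|_2$, so the real oracle also returns $o_s(g)$. Next, let $X_t$ be a feasible action in phase $s$ that does not hit it. If $X_t=u_s$, the same inequality gives $\|u_s\|_2\le r$. So in all cases $X_t=\chi_sX_t$ and $\|X_t\|_2\le r$. It follows that
\[
|\ip{X_t}{\vartheta_s}|=\epsilon d^{-1/2}|\ip{X_t}{\chi_s\xi_s}|\le\nu.
\]
The clipping is therefore inactive, and the rewards agree too.

On this event, every round has regret at least $\epsilon/4-2\epsilon r-\epsilon r^2\ge\epsilon/8$. Regret is nonnegative, so by averaging, some fixed instance in $\mathcal G$ has $\R_T\ge\epsilon T/16$. The theorem follows because $5\cdot32^{1/3}<16$.\qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

(a) Multiplying by $1+\Gamma_v(x)/\epsilon$ shows that $\pm\ip{z(x)}g>\tau$ is equivalent to $\ip{x-\hat x}{\pm g+\tau v/\epsilon}>\tau$. It suffices to call the oracle at the two vectors $\pm g+\tau v/\epsilon$.

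(b) The hypothesis says that $|\ip{\hat x-x}u-\Gamma_v(x)|\le\alpha(\epsilon+\Gamma_v(x))$ for all $x\in D$. In particular $\ip{x-\hat x}u\le\alpha\epsilon$, so $0\le\Gamma_u(\hat x)\le\alpha\epsilon$. Both gap inequalities now follow from $\Gamma_u(x)=\Gamma_u(\hat x)+\ip{\hat x-x}u$.

The lower one gives $\Gamma_v\le2\Gamma_u+\epsilon$. Let $x'=\Or(u)$, so that $\Gamma_v(x')\le\epsilon$. Writing $x-x'=(x-\hat x)-(x'-\hat x)$, we get
\[
|\ip{x-x'}g|\le N_{v,\epsilon}(g)\Big(2+\frac{\Gamma_v(x)+\Gamma_v(x')}\epsilon\Big)\le4N_{v,\epsilon}(g)\Big(1+\frac{\Gamma_u(x)}{\epsilon/2}\Big).
\]
This is the claim $N_{u,\epsilon/2}(g)\le4N_{v,\epsilon}(g)$.\qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

For a seminorm $N$ and a matrix $\Sigma\succeq0$, let $\Psi(\Sigma)=\E N(g)^2$ with $g\sim\mathcal N(0,\Sigma)$. Then $\Psi(c\Sigma)=c\Psi(\Sigma)$ and $\Psi(hh^\top)=N(h)^2$. By Jensen's inequality, $\Psi$ is monotone in the semidefinite order. We use three standard facts.
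\begin{itemize}
\item[(F1)] If $g$ is a centered Gaussian vector and $\Pr(N(g)\le\tau)\ge1/2$, then $\E N(g)^2\le c_0\tau^2$ for a universal constant $c_0$ \citep[Section 3.1]{LT}.
\item[(F2)] If $y_s$ are independent bounded random vectors, then $\E N(\sum_s(y_s-\E y_s))^2\le2\pi\,\E\Psi(\sum_sy_sy_s^\top)$. This is symmetrization (a factor $4$), followed by replacing the random signs with Gaussians (a factor $\pi/2$); see \citet[Sections 4.2 and 6.1]{LT}.
\item[(F3)] If $P_s$ are independent $d\times d$ random matrices with $0\preceq P_s\preceq bI$ and $\sum_s\E P_s\preceq bI$, then $\E\lambda_{\max}(\sum_sP_s)\le(2+\ln d)b$ \citep[Theorem 5.1.1]{Tro}.
\end{itemize}

\paragraph{Step 1: the list is short.}
A failed test returns an action whose vector $z$ satisfies $\|g\|_G<|\ip zg|\le\|z\|_{G^{-1}}\|g\|_G$. Appending it multiplies $\det G$ by $1+\|z\|_{G^{-1}}^2>2$. Since $\|z\|_2\le2$, a list of length $p$ satisfies $2^pT^{-d}\le\det G\le(1/T+4p/d)^d$. With $y=p/d$, this gives $2^y\le1+4Ty\le6T2^{y/2}$, so $p\le m$.

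The computational claims follow. Also $S\preceq4mI\prec2\rho_JI$, so $\Pi_0+\dots+\Pi_J=I$.

\paragraph{Step 2: the probes.}
From now on, all time indices range over $\mathcal I$. A subscript $t$ refers to the final list of round $t$, and $A_{t,j}=mI+\sum_{s<t}\Pi_{s,j}$. Let $\Psi_t$ be the functional $\Psi$ for $N_t$. We claim that
\begin{equation}\label{eq:probe}
\E\sum_t\Psi_t(C_t)=\Ot(d).
\end{equation}
Call a list \emph{sound} if a fresh probe passes its test with probability at least $3/4$. At most $m+1$ lists are tried in a round. The final one is therefore unsound with probability at most $(m+1)(3/4)^{n_0}\le T^{-2}$. Since $C_t\preceq TI$, we always have $\Psi_t(C_t)\le4dT$. Unsound lists thus contribute at most $4d$ to \eqref{eq:probe}.

For a sound list, Markov's inequality shows that $N_t(g)^2\le\|g\|_{G_t}^2\le4\tr(G_tC_t)$ with probability at least $1/2$. By (F1), $\Psi_t(C_t)\le4c_0\tr(G_tC_t)$. The eigenvalues of $G_t$ are at most $3\rho_j$ on band $j\ge1$, and at most $2/T$ on band $0$. Hence
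\[
\tr(G_tC_t)\le\frac{2d}T+3\sum_{j\in[J]}\tr(\Pi_{t,j}A_{t,j}^{-1}\Pi_{t,j})\le\frac{2d}T+6\sum_{j\in[J]}\ln\frac{\det(A_{t,j}+\Pi_{t,j})}{\det A_{t,j}},
\]
where we used $x\le2\ln(1+x)$ on $[0,1]$. The sum over $t$ telescopes to at most $2d+6Jd\ln(1+T)$. This proves \eqref{eq:probe}.

\paragraph{Step 3: decomposition.}
The lists depend on the probes and on the matrices $A_{t,j}$, which are determined by earlier lists. They do not depend on the draws in \textsc{Sample} or on the rewards. In Steps 3--5 we condition on all probes of all rounds. The lists are then deterministic, and the draws and rewards of different rounds are independent.

In round $t$, we have $\E[2\sigma Y_t\mid i]=\omega(x_i)\ip{x_i-\hat x}{\theta_t}=\ip{z_i}{\theta_t}$. Also $z_i^\top S_t^+z_i\le1$. Therefore
\begin{equation}\label{eq:moments}
\E y_{t,j}=\Pi_{t,j}\theta_t,\qquad\E h_{t,j}h_{t,j}^\top=m\Pi_{t,j}S_t^+\preceq\frac m{\rho_j}\Pi_{t,j},\qquad\|h_{t,j}\|_2^2\le\frac{m^2}{\rho_j}.
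\end{equation}
Let $\bar\theta_{t,j}=A_{t,j}^{-1}\sum_{s<t}\Pi_{s,j}\theta_s$ and $e_{t,j}=\Pi_{t,j}A_{t,j}^{-1}\sum_{s<t}(y_{s,j}-\E y_{s,j})$. Then
\begin{equation}\label{eq:decomp}
\hat\theta_t-\theta_t=-\Pi_{t,0}\theta_t+\sum_{j\in[J]}\Pi_{t,j}(\bar\theta_{t,j}-\theta_t)+\sum_{j\in[J]}e_{t,j}.
\end{equation}
For the first term, $\Pi_{t,0}\theta_t\theta_t^\top\Pi_{t,0}\preceq d\,\Pi_{t,0}\preceq d\,C_t$. So $N_t(\Pi_{t,0}\theta_t)^2\le d\,\Psi_t(C_t)$.

\paragraph{Step 4: drift.}
Fix a band $j\ge1$ and drop it from the subscripts. We use the potential of online ridge regression \citep[cf.][]{AW}:
\[
F_t(\phi)=m\|\phi\|_2^2+\sum_{s<t}\|\Pi_s(\phi-\theta_s)\|_2^2=\min F_t+\|\phi-\bar\theta_t\|_{A_t}^2.
\]
Since $A_t\succeq I\succeq\Pi_t$, every $\phi$ satisfies
\begin{align*}
F_t(\phi)+\|\Pi_t(\phi-\theta_t)\|_2^2&\ge\min F_t+\|\Pi_t(\phi-\bar\theta_t)\|_2^2+\|\Pi_t(\phi-\theta_t)\|_2^2\\
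&\ge\min F_t+\tfrac12\|\Pi_t(\bar\theta_t-\theta_t)\|_2^2.
\end{align*}
The left side is the next potential. We telescope the minima and evaluate the final potential at the minimizer in \eqref{eq:Q}. This gives
\begin{equation}\label{eq:drift}
\sum_tN_t\big(\Pi_t(\bar\theta_t-\theta_t)\big)^2\le4\sum_t\|\Pi_t(\bar\theta_t-\theta_t)\|_2^2\le8\big(md+Q(\mathcal I)\big).
\end{equation}

\paragraph{Step 5: noise.}
Keep the band $j$ fixed, and fix $t$. For $s<t$ let $P_s=A_t^{-1/2}h_sh_s^\top A_t^{-1/2}$, and let $\Lambda=\lambda_{\max}(\sum_{s<t}P_s)$. By \eqref{eq:moments} and $A_t=mI+\sum_{s<t}\Pi_s$, fact (F3) applies with $b=m/\rho_j$. Since $\sum_{s<t}y_sy_s^\top\preceq4\bar Y^2\Lambda A_t$, we have
\[
\Pi_tA_t^{-1}\Big(\sum_{s<t}y_sy_s^\top\Big)A_t^{-1}\Pi_t\preceq4\bar Y^2\Lambda\,\Pi_tA_t^{-1}\Pi_t\preceq4\bar Y^2\Lambda\rho_jC_t.
\]
Applying (F2) to the vectors $\Pi_tA_t^{-1}y_s$ yields
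\begin{equation}\label{eq:noise}
\E N_t(e_{t,j})^2\le8\pi\bar Y^2(2+\ln d)\,m\,\Psi_t(C_t).
\end{equation}

Finally, \eqref{eq:decomp} has $2J+1$ terms, so its squared seminorm is at most $2J+1$ times the sum of theirs. Sum over $t$, use \eqref{eq:drift} and \eqref{eq:noise}, and average over the probes with \eqref{eq:probe}. The result is $\Ot(md+Q(\mathcal I))=\Ot(d^2+Q(\mathcal I))$.\qed

\section{Proof of Theorem \ref{thm:base}}\label{app:base}

If $n<d^2$, the regret is at most $2n\le2d\sqrt n$. So let $n\ge d^2$. Then $\sqrt n/(2d)\le2^L-1\le2\sqrt n/d$, and $\bar\epsilon=q_\ell\epsilon_\ell=6L/(2^L-1)=\widetilde\Theta(d/\sqrt n)$.

\paragraph{One round.}
Fix $t$. Write $N_\ell=N_{v_\ell,\epsilon_\ell}$ and $U_{t,\ell}=N_\ell(\hat\theta^\ell-\theta_t)$. Call layer $\ell$ \emph{inaccurate} if $U_{t,\ell}>\alpha\epsilon_\ell/9$. Let $f$ be the first inaccurate layer, or $f=L$ if there is none. We claim that
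\begin{equation}\label{eq:inv}
N_j(v_j-\theta_t)\le\tfrac89\alpha\epsilon_j\qquad\text{for all }j\le f.
\end{equation}
For $j=1$, the left side is at most $2$ and the right side is $8/3$. If \eqref{eq:inv} holds for some $j<f$, then $N_j(\hat\theta^j-v_j)\le\alpha\epsilon_j$, so $v_{j+1}=\hat\theta^j$. Lemma~\ref{lem:local}(b) gives $N_{j+1}(v_{j+1}-\theta_t)\le4U_{t,j}\le\frac89\alpha\epsilon_{j+1}$, which proves the claim.

Now take any $\ell\in[L]$ and let $j=\ell\wedge f$. By \eqref{eq:inv} and Lemma~\ref{lem:local}(b), $\Gamma_{\theta_t}\le\frac32\Gamma_{v_j}+\epsilon_j$. The acceptance rule guarantees $N_i(v_{i+1}-v_i)\le\alpha\epsilon_i$ for every $i$, whether or not layer $i$ is accurate. Hence $\Gamma_{v_i}\le(\Gamma_{v_{i+1}}+\alpha\epsilon_i)/(1-\alpha)$. Iterating, with $(1-\alpha)^L\ge1/2$ and $\sum_{i\ge j}\epsilon_i\le2\epsilon_j$, gives $\Gamma_{v_j}\le2\Gamma_{v_\ell}+2\epsilon_j$. Thus
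\[
\Gamma_{\theta_t}(x)\le3\Gamma_{v_\ell}(x)+4\epsilon_{\ell\wedge f}\qquad\text{for all }x\in D_t.
\]
The left side is the regret of $x$. The action of layer $\ell$ has expected $\Gamma_{v_\ell}$ at most $\epsilon_\ell/2$, because $\omega(x)\Gamma_{v_\ell}(x)\le\epsilon_\ell$. If $f<\ell$, then $f$ is inaccurate, and so
\[
\epsilon_f\le\frac{81U_{t,f}^2}{\alpha^2\epsilon_f}=\frac{81q_fU_{t,f}^2}{\alpha^2\bar\epsilon}.
\]
Given everything that precedes the draw of $\ell_t$, the expected regret of the round is therefore at most
\begin{equation}\label{eq:round}
6L\bar\epsilon+\frac{324}{\alpha^2\bar\epsilon}\sum_{\ell\in[L]}q_\ell U_{t,\ell}^2.
\end{equation}

\paragraph{Summing over rounds.}
Since $\ell_t$ is independent of $U_{t,\ell}$, we have $\E\sum_tq_\ell U_{t,\ell}^2=\E\sum_{t:\ell_t=\ell}U_{t,\ell}^2$. Fix $\ell$. Condition on the whole sequence $(\ell_t)$, on the internal randomness of layers $1,\dots,\ell-1$, and on the noise in the rounds assigned to those layers.

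The instance is oblivious, and no layer uses information from a later layer. So the conditioning determines $v_\ell$ in every round. It does not change the law of the randomness of layer $\ell$, or of the noise in its rounds. Calls to \textsc{Predict} in other rounds leave its state unchanged. Theorem~\ref{thm:est} thus applies to the calm set $\{t:\ell_t=\ell\}$, and it gives $\E\sum_tq_\ell U_{t,\ell}^2=\Ot(d^2)$. By \eqref{eq:round}, the regret is $\Ot(n\bar\epsilon+d^2/\bar\epsilon)=\Ot(d\sqrt n)$.\qed

\section{Proof of Proposition \ref{prop:meta}}\label{app:meta}

An epoch that reaches a block of nominal length $H$ has at least $H$ rounds. Hence $H\le T$, and a block has at most $K$ channels and fewer than $2T$ windows.

In Steps 1--3 we fix a block and condition on the history before it. For the analysis, let it run to its nominal end, or to round $T$, regardless of wins. Let $\mathcal B$ be the interval of rounds that it actually occupies. The last round of $\mathcal B$ is a stopping time. The incumbent's trajectory depends only on the channels, its own randomness and the noise in its own rounds.

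Let $r_t\in[0,2]$ be the regret of the action played, and let $\Reg_c(\mathcal I)=\sum_{t\in\mathcal I}\one[c_t=c]r_t$. Write $Y_t=Y_t^*-r_t$, where $Y_t^*=\max_{x\in D_t}\ip x{\theta_t}+\eta_t$. For a window $W$ of scale $i$, with $W_t=W\cap[t]$,
\begin{equation}\label{eq:score}
Z_W(t)=\Reg_\star(W_t)-\Reg_i(W_t)+\zeta_W(t),\qquad\zeta_W(t)=\sum_{s\in W_t}\big(\one[c_s=i]-\one[c_s=\star]\big)Y_s^*.
\end{equation}
The terms of $\zeta_W$ are independent, centered and bounded by $\bar Y$. Let $\mathcal G$ be the event that $|\zeta_W(t)|\le\beta\sqrt{|W|}$ for all $W$ and $t$. The maximal form of Hoeffding's inequality gives $\Pr(\mathcal G^c)\le4Te^{-\beta^2/(2\bar Y^2)}\le1/(16T)$.

\paragraph{Step 1: false alarms.}
Let $\mathcal I_0$ be the part of the nominal block that lies in the same piece as its first round. A \emph{false alarm} is a win in a window $W\subseteq\mathcal I_0$. On $\mathcal G$, a win in $W$ requires a launch and, by \eqref{eq:score}, also $\Reg_\star(W)\ge16K\beta\sqrt{|W|}$. These two events are independent. By Markov's inequality, both occur with probability at most $\E\Reg_\star(W)/(16K\beta\sqrt H)$.

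Conditioning on the channels shows that $\E\Reg_\star(\mathcal I_0)\le\beta\sqrt H$. Summing over the at most $K$ scales, a false alarm has probability at most $1/16+\Pr(\mathcal G^c)\le1/8$.

\paragraph{Step 2: the incumbent.}
Call $W$ \emph{heavy} if it lies inside one piece and $\Reg_\star(W)\ge2a\sqrt{|W|}$. Call a heavy window \emph{successful} if its challenger is launched and would, if never dismissed, have regret at most $2\beta\sqrt{|W|}$ on its own rounds. On $\mathcal G$, the score in a successful window never falls below $-3\beta\sqrt{|W|}$, and its final value is at least $(2a-3\beta)\sqrt{|W|}$. So its challenger wins.

Condition on the channels and on the incumbent's trajectory. This determines the heavy windows. They are successful independently, with probabilities $p_W\ge\frac12\sqrt{|W|/H}$ by Markov's inequality. List the heavy windows of one scale in time order. The expected sum of $p_W$, up to and including the first success, equals the probability of a success and is at most $1$. On $\mathcal G$, no later window of that scale lies in $\mathcal B$. Therefore
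\begin{equation}\label{eq:heavy}
\E\Big[\one_{\mathcal G}\sum_{W\subseteq\mathcal B\text{ heavy}}\sqrt{|W|}\Big]\le2K\sqrt H.
\end{equation}

Take a window $W$ inside a piece. If it is heavy, halve it, and continue with each half. This stops, since single rounds are not heavy. Each resulting window is not heavy, and is either $W$ itself or one half of a heavy window. Hence
\[
\Reg_\star(W)\le2a\sqrt{|W|}+2\sqrt2\,a\sum_{W'\subseteq W\text{ heavy}}\sqrt{|W'|}.
\]
The pieces cut $\mathcal B$ into intervals of lengths $n_1,n_2,\dots$. The $p$th interval is a disjoint union of windows, with at most two of each scale. The square roots of their lengths sum to at most $7\sqrt{n_p}$. Using \eqref{eq:heavy}, and the bound $\Reg_\star(\mathcal B)\le2T$ on $\mathcal G^c$, we get
\[
\E\Reg_\star(\mathcal B)\le14a\,\E\sum_p\sqrt{n_p}+6aK\sqrt H+1.
\]

\paragraph{Step 3: the other channels.}
Fix a scale $i$ and consider $\E[\Reg_i(\mathcal B)-\Reg_\star(\mathcal B)]$. In a round with no live challenger of scale $i$, channels $i$ and $\star$ are equally likely and have the same action distribution. Such rounds contribute zero.

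By \eqref{eq:score}, a challenger contributes $\zeta_W-Z_W$, evaluated at its last live round in $\mathcal B$. The first term has mean zero by optional stopping. The dismissal rule gives $-Z_W\le a\sqrt{|W|}+\bar Y\le2a\sqrt{|W|}$. There are $H/2^i$ windows, each launched with probability $\sqrt{2^i/H}$. So the difference is at most $2a\sqrt H$. Summing over the channels, the expected regret of the block is
\begin{equation}\label{eq:block}
O(K^2a)\Big(\sqrt H+\E\sum_p\sqrt{n_p}\Big).
\end{equation}

\paragraph{Step 4: summing over blocks.}
Let $\Sigma$ be the sum of $\sqrt H$ over all blocks that are started. In each block, all but at most two of the intervals in \eqref{eq:block} are whole pieces. By the Cauchy--Schwarz inequality, the sum of all the $\sqrt{n_p}$ is at most $\sqrt{kT}+2\Sigma$.

An epoch whose last block has nominal length $H$ contributes at most $3.5\sqrt H$ to $\Sigma$. At most $k$ epochs either meet two pieces or end in round $T$. Each has at least $H$ rounds, so together they contribute at most $3.5\sqrt{kT}$. Every other epoch ends in a false alarm. By Step 1,
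\[
\E\Sigma\le3.5\sqrt{kT}+\tfrac{3.5}8\,\E\Sigma.
\]
Since $\Sigma$ is bounded, $\E\Sigma\le7\sqrt{kT}$. Summing \eqref{eq:block} gives $\R_T=O(K^2a\sqrt{kT})=O(K^3\beta\sqrt{kT})$.\qed

\section{Proof of Proposition \ref{prop:exp}}\label{app:exp}

Define calm sets with $\|\theta_t-\phi\|_\X$ in place of $\|\theta_t-\phi\|_2$ in \eqref{eq:Q}. The counting argument for Theorem~\ref{thm:main} then applies with $V_T$ in place of $B_T$. By Proposition~\ref{prop:meta}, it suffices to find a base policy with regret $\Ot(d\sqrt n)$ on calm sets of at most $n$ rounds. We may assume $n\ge d^2$.

Let $\Phi$ be a Euclidean $1/T$-net of the ball of radius $\sqrt d$, with $\ln|\Phi|\le d\ln(3T\sqrt d)$. Expert $\phi\in\Phi$ recommends $x_t^\phi=\Or_t(\phi)$. Its regret in round $t$ is at most $2\|\theta_t-\phi\|_\X$. By the Cauchy--Schwarz inequality, on a calm set some fixed expert has total regret at most $2d\sqrt n+2$.

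We compete with this expert as in \citet{BCK}, and repeat their argument to account for the noise. Let $\gamma=d/(2\sqrt n)\le1/2$ and $\delta=\gamma/(d\bar Y)$. With probability $1-\gamma$, follow an expert drawn from the exponential weights $\pi_t$ with learning rate $\delta$. Otherwise draw from a G-optimal design on $\{x_t^\phi\}_{\phi\in\Phi}$. Let $\Sigma_t$ be the resulting second moment matrix of $X_t$. By the Kiefer--Wolfowitz theorem \citep[Theorem 21.1]{LS}, $\|x_t^\phi\|_{\Sigma_t^+}^2\le d/\gamma$ for all $\phi$.

The weights are updated with the unbiased reward estimates $\hat y_t^\phi=\ip{x_t^\phi}{\Sigma_t^+X_t}Y_t$. They satisfy $\delta|\hat y_t^\phi|\le1$ and
\[
\E\sum_\phi\pi_t(\phi)(\hat y_t^\phi)^2\le\bar Y^2\,\E\sum_\phi\pi_t(\phi)\|x_t^\phi\|_{\Sigma_t^+}^2\le\frac{d\bar Y^2}{1-\gamma}\le2d\bar Y^2.
\]
The standard bound for exponential weights then gives expected regret at most
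\[
\frac{\ln|\Phi|}\delta+2\delta nd\bar Y^2+2\gamma n=\Ot(d\sqrt n)
\]
against every expert. The policy uses none of $\X$, $\kappa$ and $V_T$.\qed

\end{document}
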